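\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\trans}{^{\mathsf T}}
\newcommand{\inp}{\overset{p}{\to}}
\newcommand{\ind}{\overset{d}{=}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\title{A chi-square proof of the dimension effect\\ of regularized linear discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Wang and Jiang (2018) for the limiting misclassification rate of regularized linear discriminant analysis (RLDA), when the dimension grows in proportion to the sample size. The proof rests on an exact identity. After weighting by the inverse square root of the determinant, a quadratic form in the inverse of a regularized Wishart matrix is distributed as if the Wishart matrix were a scalar chi-square variable. One application of H\"older's inequality removes the weight. No limit theorem of random matrix theory, leave-one-out expansion or concentration of measure theorem is used. The formula is obtained under its original conditions, together with an exponential bound for the quadratic form that holds in every dimension.
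\end{abstract}

\tableofcontents

\section{Introduction}

Linear discriminant analysis (LDA) separates two normal populations by a hyperplane computed from the sample means and the inverse of the sample covariance matrix. When the dimension $p$ is comparable to the sample size $n$, this inverse is unstable or does not exist. Regularized LDA (RLDA) adds a multiple of the identity before inverting \citep{friedman}. In this paper we ask how much machinery is needed to find its error rate.

The effect of a growing dimension on LDA was studied by \citet{deev}, and an early analysis of regularized rules is due to \citet{serdobolskii}. \citet{dobriban} computed the limiting error of RLDA for random population means. \citet[Theorem 3.1]{wangjiang} gave an explicit limit for nonrandom means, a general covariance matrix and unequal sample sizes, and this is the theorem we reprove. Related results, which allow two different covariance matrices, are in \citet{elkhalil}.

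The difficulty of the theorem lies in approximating quadratic forms in $(W+D)^{-1}$ and $(W+D)^{-2}$, where $W$ is a normalized Wishart matrix and $D$ is a fixed positive definite matrix. Wang and Jiang take these approximations from \citet{karoui}, and the accompanying trace limits from \citet{wang2015}. Approximations of this kind are known as deterministic equivalents; see \citet{rubio}, \citet{hachem}, \citet{knowles} and, most recently, \citet{louart} and \citet{stark}. They are usually proved in three stages. One derives an approximate equation for the resolvent by deleting one observation or one variable at a time, one bounds the random fluctuations, and one shows that the equation is stable under the resulting errors. For normal data the first two stages can be shortened by symmetry \citep{jacot}, or by Gaussian integration by parts and Gaussian concentration \citep{pastur,benaych}.

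We take a route that needs no approximate equation and no separate bound on fluctuations. Its main points are the following.

\begin{itemize}
\item We reduce the matrix problem exactly to a scalar one. Let $NW\sim\mathrm{Wishart}(I_p,N)$ and $NT\sim\chi^2_N$. The distribution of $w\trans(W+D)^{-1}w$ weighted by $\det(W+D)^{-1/2}$ equals the distribution of $w\trans(TI_p+D)^{-1}w$ weighted by $\det(TI_p+D)^{-1/2}$. The reason is that $x\trans Wx\ind T\|x\|^2$ for each fixed $x$.

\item We remove the weight by H\"older's inequality, which requires only the mean of $\det(W+D)$. A single gamma integral then gives both the location of the quadratic form and an exponential bound on its deviations (Theorem~\ref{thm:key}). The equation of \citet{mp} appears as the condition that puts the peak of the integrand in the right place.

\item We deduce the theorem of Wang and Jiang in full (Theorem~\ref{thm:main}). Apart from orthogonal invariance, the proof uses two facts about $W$: the law of $x\trans Wx$ and the mean of a principal minor.
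\end{itemize}

Several ingredients are borrowed. Writing an inverse square root of a determinant as a Gaussian integral, in order to lower the dimension of an average, is standard in the supersymmetry method \citep{recher}; see \citet{forrester} for the related dualities for characteristic polynomials. Transferring exponentially small probabilities from a weighted model to the original one is familiar from planted models \citep{achlioptas}, and \citet{guionnet} weight random matrices by spherical integrals. Passing from $(W+D)^{-1}$ to $(W+D)^{-2}$ by perturbing $D$ is a device found in \citet{karoui}. Dimension-free relative error bounds were obtained by other methods in \citet{cheng} and \citet{misiakiewicz}. What we believe to be new is the proof of Theorem~\ref{thm:key}. It is specific to normal data and positive regularization, which is the setting of RLDA, whereas many of the deterministic equivalents cited above hold more generally.

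Section 2 sets up the model and recalls the unregularized case. Section 3 states the results for RLDA, and Section 4 compares them with two cases that can be computed by hand. The proofs are in the Appendix.

\section{Linear Discriminant Analysis}

We observe independent samples of sizes $n_1$ and $n_2$ from $\cN(\mu_1,\Sigma)$ and $\cN(\mu_2,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. Write $n=n_1+n_2$ and $N=n-2$. Let $\bar X_1,\bar X_2$ be the sample means and $S_n$ the pooled sample covariance matrix with divisor $N$. Put $\mu=\Sigma^{-1/2}(\mu_1-\mu_2)$. As in \citet{wangjiang}, the Mahalanobis distance $\Delta=\|\mu\|>0$ is held fixed. Here $\|\cdot\|$ denotes the Euclidean norm or the operator norm. Limits are taken as $p\to\infty$ under the following condition.
\begin{enumerate}
\item[(C1):] $p/n_j\to y_j\in(0,\infty)$ for $j=1,2$. Hence $p/N\to y:=y_1y_2/(y_1+y_2)$.
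\end{enumerate}

A new observation $X$ is assigned to class 1 when the score
\[
\Big(X-\frac{\bar X_1+\bar X_2}{2}\Big)\trans(S_n+\lambda I_p)^{-1}(\bar X_1-\bar X_2)
\]
is positive, and to class 2 otherwise. This rule is LDA if $\lambda=0$ and $p\le N$, and it is RLDA if $\lambda>0$. To express its error, set
\[
\xi_j=\Sigma^{-1/2}(\bar X_j-\mu_j),\qquad W=\Sigma^{-1/2}S_n\Sigma^{-1/2}.
\]
By normal sampling theory \citep{anderson}, $\xi_1,\xi_2,W$ are independent, $\xi_j\sim\cN(0,I_p/n_j)$, and $NW\sim\mathrm{Wishart}(I_p,N)$. The last statement means that $NW\ind Z\trans Z$ for an $N\times p$ matrix $Z$ of independent standard normal variables; $p>N$ is allowed. Define
\[
B=(W+\lambda\Sigma^{-1})^{-1},\qquad v=\mu+\xi_1-\xi_2,\qquad u_j=\mu+(-1)^j(\xi_1+\xi_2).
\]
Given the training data, the score of an observation from class $j$ is normal with mean $-(-1)^ju_j\trans Bv/2$ and variance $v\trans B^2v$. With equal weights on the two classes, the conditional misclassification rate is therefore
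\begin{equation}\label{rate}
\R(\lambda)=\frac12\sum_{j=1}^2\Phi\Big(-\frac{u_j\trans Bv}{2\sqrt{v\trans B^2v}}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function. We write $\R_{\rm LDA}=\R(0)$, and $\R_{\rm RLDA}(\lambda)=\R(\lambda)$ for $\lambda>0$.

\subsection{Effect of the sample mean}

If $B$ and $B^2$ are replaced by nonrandom matrices, the forms in \eqref{rate} obey a law of large numbers.

\begin{prop}\label{prop:mean}
Assume (C1). Let $A$ be a nonrandom symmetric $p\times p$ matrix such that $\|A\|$ stays bounded, $\mu\trans A\mu\to a$ and $p^{-1}\tr A\to b$. Then
\[
u_j\trans Av\inp a+(-1)^j(y_1-y_2)b,\qquad v\trans Av\inp a+(y_1+y_2)b.
\]
\end{prop}

\subsection{Dimension effect of LDA}

For $\lambda=0$ the right replacements for $B$ and $B^2$ are $(1-y)^{-1}I_p$ and $(1-y)^{-3}I_p$.

\begin{thm}[{\citealp[Theorem 2.3]{wangjiang}}]\label{thm:lda}
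If (C1) holds and $y<1$, then
\begin{equation}\label{lda}
\R_{\rm LDA}\inp\frac12\sum_{j=1}^2\Phi\Big(-\frac{\Delta^2+(-1)^j(y_1-y_2)}{2\sqrt{\Delta^2+y_1+y_2}}\sqrt{1-y}\Big).
\end{equation}
\end{thm}

We include the classical argument, in the manner of \citet{bowker}, for completeness; nothing in Section 3 depends on it. It starts from the fact that, for every fixed $w\ne0$,
\begin{equation}\label{classical}
\frac{N\|w\|^2}{w\trans W^{-1}w}\sim\chi^2_{N-p+1}.
\end{equation}

\section{Regularized Linear Discriminant Analysis}

Fix $\lambda>0$. The matrix $B$ is in general no longer orthogonally invariant, and the position of $\mu$ relative to the eigenvectors of $\Sigma$ matters. The remaining conditions of \citet{wangjiang} are as follows.
\begin{enumerate}
\item[(C2):] $\|\Sigma\|\le K$ for a constant $K$, and the empirical distribution of the eigenvalues of $\Sigma$ converges weakly to a distribution $H$.
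\item[(C3):] $\Delta^{-2}\mu\trans(I_p+t\Sigma^{-1})^{-k}\mu\to h_k(t)$ for $t\ge0$ and $k=1,2$.
\end{enumerate}
Their limit is written in terms of the solution $m=m_0(-\lambda)$ of the Mar\v{c}enko--Pastur equation
\begin{equation}\label{MP}
m=\int\frac{dH(x)}{x(1-y+y\lambda m)+\lambda},\qquad 1-y+y\lambda m\ge0.
\end{equation}
For $c\ge0$ and $k=1,2$, put
\[
Q_c=(cI_p+\lambda\Sigma^{-1})^{-1},\qquad r_k(c)=\int\Big(\frac{x}{cx+\lambda}\Big)^kdH(x),
\]
so that $p^{-1}\tr Q_c^k\to r_k(c)$ by (C2). The substitution $\gamma=1-y+y\lambda m$ turns \eqref{MP} into
\begin{equation}\label{gamma}
\gamma\{1+yr_1(\gamma)\}=1,\qquad\gamma\ge0.
\end{equation}
The left side is continuous and strictly increasing in $\gamma$, vanishes at $0$, and is at least $1$ at $1$. So there is exactly one solution,
\[
\gamma=1-y\{1-\lambda m_0(-\lambda)\}\in(0,1].
\]
Since $y\gamma^2r_2(\gamma)\le y\gamma r_1(\gamma)=1-\gamma<1$, we may also define
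\begin{equation}\label{kappa}
\kappa=\{1-y\gamma^2r_2(\gamma)\}^{-1}\in[1,\infty).
\end{equation}

\subsection{Effect of the sample covariance matrix}

The next theorem takes the place of \eqref{classical}. For a positive definite matrix $D$, let
\[
f_D(x)=x+\frac xN\tr(xI_p+D)^{-1},\qquad x\ge0.
\]
As $f_D(0)=0$ and $f_D'\ge1$, the equation $f_D(g)=1$ has exactly one solution $g>0$.

\begin{thm}\label{thm:key}
Let $p,N\ge1$ and $NW\sim\mathrm{Wishart}(I_p,N)$. Let $D$ be nonrandom and positive definite, and let $f_D(g)=1$. For every nonrandom $w\ne0$ and every $\epsilon\in(0,1)$,
\begin{equation}\label{key}
\pr\bigg\{\Big|\frac{w\trans(gI_p+D)^{-1}w}{w\trans(W+D)^{-1}w}-1\Big|>\epsilon\bigg\}\le C\sqrt N\exp\Big(-\frac{Ng\epsilon^2}{12}\Big),
\end{equation}
where $C$ is an absolute constant.
\end{thm}

Applied to $D=\lambda\Sigma^{-1}+sI_p$ with $s\ge0$, the theorem gives a replacement for $B$, and a difference quotient in $s$ gives one for $B^2$.

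\begin{prop}\label{prop:cov}
If (C1) and (C2) hold, then
\[
u_j\trans(B-Q_\gamma)v\inp0\quad(j=1,2),\qquad v\trans(B^2-\kappa Q_\gamma^2)v\inp0.
\]
\end{prop}

\subsection{Dimension effect of RLDA}

Propositions~\ref{prop:mean} and~\ref{prop:cov} together yield the main result.

\begin{thm}[{\citealp[Theorem 3.1]{wangjiang}}]\label{thm:main}
If (C1)--(C3) hold and $\lambda>0$, then
\begin{equation}\label{main}
\R_{\rm RLDA}(\lambda)\inp\frac12\sum_{j=1}^2\Phi\bigg(-\frac{H_1(\lambda)\Delta^2+(-1)^j(y_1-y_2)R_1(\lambda)}{2\sqrt{H_2(\lambda)\Delta^2+(y_1+y_2)R_2(\lambda)}}\bigg),
\end{equation}
where, with $\gamma=1-y\{1-\lambda m_0(-\lambda)\}$ and $m_0'$ the derivative of $m_0$,
\begin{align*}
R_1(\lambda)&=\frac{1-\lambda m_0(-\lambda)}{\gamma},&
R_2(\lambda)&=\frac{1-\lambda m_0(-\lambda)}{\gamma^3}-\frac{\lambda m_0(-\lambda)-\lambda^2m_0'(-\lambda)}{\gamma^4},\\
H_1(\lambda)&=\frac1\gamma h_1\Big(\frac\lambda\gamma\Big),&
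H_2(\lambda)&=\big[\{1+yR_1(\lambda)\}^2+yR_2(\lambda)\big]h_2\Big(\frac\lambda\gamma\Big).
\end{align*}
\end{thm}

\begin{rem}\label{rem:den}
No lower bound on the eigenvalues of $\Sigma$ is used. By Lemma~\ref{lem:const}, the denominator in \eqref{main} is positive unless $H$ is the point mass at $0$ and $h_2(\lambda)=0$. In that case the formula itself is undefined, and the case is understood to be excluded. It cannot occur when the eigenvalues are bounded away from zero.
\end{rem}

\section{Examples}

\subsection{No regularization}

The effect of the weight is easy to see when $D=0$ and $p<N$. Multiplying the Wishart density by $\det(W)^{-1/2}$ lowers the degrees of freedom from $N$ to $N-1$. By \eqref{classical}, $N\|w\|^2/(w\trans W^{-1}w)$ then becomes a $\chi^2_{N-p}$ variable. On the scalar side, multiplying the $\chi^2_N$ density of $NT$ by $\det(TI_p)^{-1/2}=T^{-p/2}$ also gives $\chi^2_{N-p}$. Thus the weight costs the matrix only one observation, while it moves the scalar $T$ from about $1$ to about $1-p/N$.

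\subsection{\texorpdfstring{$\Sigma=\sigma^2I_p$}{Scalar covariance}}

Here $Q_\gamma=r_1(\gamma)I_p$, so \eqref{main} is \eqref{lda} with $1-y$ replaced by $1/\kappa$. Put $b=1+y+\lambda/\sigma^2$. By \eqref{gamma}, $1-\gamma$ is the smaller root of $x^2-bx+y=0$. Since $r_2=r_1^2$,
\[
\frac1\kappa=1-\frac{(1-\gamma)^2}{y}=\frac{2\sqrt{b^2-4y}}{b+\sqrt{b^2-4y}}.
\]
This agrees with \citet[Section 4.1]{wangjiang}. If $y<1$, it tends to $1-y$ as $\lambda\downarrow0$.

\section{Appendix}

In the first two lemmas, $NW\sim\mathrm{Wishart}(I_p,N)$, $NT\sim\chi^2_N$, and $D$ is a nonrandom positive definite matrix with eigenvalues $d_1,\dots,d_p$. We write $E(Y;\cE)$ for the expectation of $Y$ times the indicator of the event $\cE$.

\begin{lem}\label{lem:identity}
For every $w\in\mathbb R^p$ and every Borel set $U\subset[0,\infty)$,
\begin{multline*}
E\big\{\det(W+D)^{-1/2};\ w\trans(W+D)^{-1}w\in U\big\}\\
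=E\big\{\det(TI_p+D)^{-1/2};\ w\trans(TI_p+D)^{-1}w\in U\big\}.
\end{multline*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
For positive definite $A$ and real $\theta$, the characteristic function of $\cN(0,A^{-1})$ gives
\[
\det(A)^{-1/2}\exp\Big(-\frac{\theta^2}{2}w\trans A^{-1}w\Big)=(2\pi)^{-p/2}\int_{\mathbb R^p}\cos(\theta w\trans x)\,e^{-x\trans Ax/2}\,dx.
\]
Take expectations, first with $A=W+D$ and then with $A=TI_p+D$. Fubini's theorem applies because the integrand is bounded in absolute value by $e^{-x\trans Dx/2}$. For each fixed $x$ we have $x\trans Wx\ind\|Zx\|^2/N\ind T\|x\|^2$, so the two expectations are equal. Hence the two sides of the lemma, which are finite measures in $U$, have the same Laplace transform. They therefore coincide.
\end{proof}

\begin{lem}\label{lem:det}
For every $g>0$,
\[
E\det(W+D)\le\frac{N!\,e^{Ng}}{(Ng)^N}\det(gI_p+D).
\]
\end{lem}

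\begin{proof}[Proof of Lemma~\ref{lem:det}]
By orthogonal invariance of $W$ we may take $D$ diagonal. Writing $W_S$ for the principal submatrix indexed by $S\subset\{1,\dots,p\}$, we have
\[
\det(W+D)=\sum_S\det(W_S)\prod_{i\notin S}d_i,\qquad\det(gI_p+D)=\sum_Sg^{|S|}\prod_{i\notin S}d_i.
\]
Let $k=|S|$. If $k>N$, then $\det(W_S)=0$. If $k\le N$, Gram--Schmidt orthogonalization of $k$ columns of $Z$ shows that $N^k\det(W_S)$ is a product of independent $\chi^2_N,\dots,\chi^2_{N-k+1}$ variables. Thus
\[
E\det(W_S)=\frac{N!}{(N-k)!\,N^k}=\frac{N!}{(Ng)^N}\,\frac{(Ng)^{N-k}}{(N-k)!}\,g^k\le\frac{N!\,e^{Ng}}{(Ng)^N}\,g^k.
\]
Comparing the two sums term by term proves the lemma.
\end{proof}

The last lemma involves no probability. It translates the constants of Theorem~\ref{thm:main} into our notation.

\begin{lem}\label{lem:const}
The function $m_0$ is differentiable on $(-\infty,0)$, and
\[
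R_1(\lambda)=r_1(\gamma),\qquad R_2(\lambda)=\kappa r_2(\gamma),\qquad H_2(\lambda)=\kappa\gamma^{-2}h_2(\lambda/\gamma).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
By \eqref{gamma}, $R_1=(1-\gamma)/(y\gamma)=r_1(\gamma)$ and $1+yR_1=1/\gamma$. Also by \eqref{gamma}, the effective ridge parameter $\tau=\lambda/\gamma$ \citep[cf.][]{jacot} is the only positive solution of
\[
\lambda=\tau-y\int\frac{x\tau}{x+\tau}\,dH(x).
\]
The derivative of the right side at this solution is $1-y\int x^2(x+\tau)^{-2}dH(x)=1/\kappa>0$. By the inverse function theorem, $\tau$ is differentiable in $\lambda$, hence so are $\gamma$ and $m_0(-\lambda)$, and
\[
\kappa=\frac{d\tau}{d\lambda}=\frac1\gamma-\frac{\lambda\gamma'}{\gamma^2},\qquad\text{where }\gamma'=\frac{d\gamma}{d\lambda}=y\{m_0(-\lambda)-\lambda m_0'(-\lambda)\}.
\]
Consequently
\[
yR_2=\frac{1-\gamma}{\gamma^3}-\frac{\lambda\gamma'}{\gamma^4}=\frac{\kappa-1}{\gamma^2}.
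\]
This equals $y\kappa r_2(\gamma)$ by \eqref{kappa}, and it gives $(1+yR_1)^2+yR_2=\kappa/\gamma^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}

Expand both forms in $\mu,\xi_1,\xi_2$. The variables
\[
\mu\trans A\xi_j,\qquad\xi_1\trans A\xi_2,\qquad\xi_j\trans A\xi_j-\tr(A)/n_j
\]
have mean zero and variances $\|A\mu\|^2/n_j$, $\tr(A^2)/(n_1n_2)$ and $2\tr(A^2)/n_j^2$. All of these are $O(1/p)$. Since $\mu\trans A\mu\to a$ and $\tr(A)/n_j\to y_jb$, Chebyshev's inequality gives both limits.\qed

\subsection{Proof of Theorem~\ref{thm:lda}}

For large $p$ we have $2\le p<N$. Write $Z=(z,Z_1)$, where $z$ is the first column, and regress $z$ on $Z_1$:
\[
\beta=(Z_1\trans Z_1)^{-1}Z_1\trans z,\qquad q=\|z-Z_1\beta\|^2\sim\chi^2_{N-p+1}.
\]
The first column of $(Z\trans Z)^{-1}$ is $(1,-\beta\trans)\trans/q$. By orthogonal invariance, every nonzero $w$ independent of $W$ satisfies
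\[
\frac{w\trans W^{-1}w}{\|w\|^2}\ind\frac Nq,\qquad\frac{w\trans W^{-2}w}{\|w\|^2}\ind\frac{N^2(1+\|\beta\|^2)}{q^2}.
\]
The first identity is \eqref{classical}. Given $Z_1$, we have $\beta\sim\cN(0,(Z_1\trans Z_1)^{-1})$. Hence $\|\beta\|^2\ind\zeta\trans(Z_1\trans Z_1)^{-1}\zeta$ for an independent $\zeta\sim\cN(0,I_{p-1})$. By \eqref{classical} in dimension $p-1$, this is distributed as a ratio $\chi^2_{p-1}/\chi^2_{N-p+2}$, which tends to $y/(1-y)$ in probability.

The two displayed ratios therefore tend in probability to $(1-y)^{-1}$ and $(1-y)^{-3}$. Take $w=u_j\pm v$ in the first and subtract, and take $w=v$ in the second. These vectors have norms $O_p(1)$, so
\[
u_j\trans W^{-1}v=\frac{u_j\trans v}{1-y}+o_p(1),\qquad v\trans W^{-2}v=\frac{\|v\|^2}{(1-y)^3}+o_p(1).
\]
Now apply Proposition~\ref{prop:mean} with $A=I_p$ and substitute in \eqref{rate}.\qed

\subsection{Proof of Theorem~\ref{thm:key}}

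We may assume $Ng\ge2$, since otherwise the bound exceeds $1$ for $C\ge2$. Let $\cE$ be the event in \eqref{key}. H\"older's inequality with exponents $3/2$ and $3$ gives
\begin{equation}\label{holder}
\pr(\cE)^3\le\big[E\{\det(W+D)^{-1/2};\cE\}\big]^2\,E\det(W+D).
\end{equation}

We estimate the first factor by Lemma~\ref{lem:identity}, which replaces $W$ by $TI_p$. The variable $t=T/g$ has density $(Ng/2)^{N/2}t^{N/2-1}e^{-Ngt/2}/\Gamma(N/2)$ on $(0,\infty)$. Put $a_i=g/(g+d_i)\in(0,1)$. By the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{amgm}
\frac{T+d_i}{g+d_i}=a_it+(1-a_i)\ge t^{a_i}.
\end{equation}
This has two consequences. First, if $|t-1|\le\epsilon$, all the ratios in \eqref{amgm} lie in $[1-\epsilon,1+\epsilon]$, and hence so does $w\trans(gI_p+D)^{-1}w/w\trans(TI_p+D)^{-1}w$. The scalar counterpart of $\cE$ is thus contained in $\{|t-1|>\epsilon\}$. Second, the equation $f_D(g)=1$ says that $\sum_ia_i=N(1-g)$, so
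\[
\det(TI_p+D)\ge t^{N(1-g)}\det(gI_p+D).
\]
Together these give
\begin{equation}\label{weighted}
E\{\det(W+D)^{-1/2};\cE\}\le\frac{(Ng/2)^{N/2}e^{-Ng/2}}{\Gamma(N/2)\det(gI_p+D)^{1/2}}\,J,
\end{equation}
where
\[
J=\int_{t>0,\,|t-1|>\epsilon}(te^{1-t})^{Ng/2}\,\frac{dt}{t}.
\]
On the range of integration, $t-1-\log t=\int_1^t(1-1/x)\,dx\ge\epsilon^2/4$, because $|1-1/x|\ge|x-1|/2$ on $(0,2]$. That is, $te^{1-t}\le e^{-\epsilon^2/4}$. Keeping one factor $te^{1-t}$ under the integral, we get
\[
J\le e^{-(Ng/2-1)\epsilon^2/4}\int_0^\infty e^{1-t}\,dt\le e^{5/4}e^{-Ng\epsilon^2/8}.
\]

Now insert \eqref{weighted} and Lemma~\ref{lem:det} in \eqref{holder}. The factors $\det(gI_p+D)$, $(Ng)^N$ and $e^{Ng}$ cancel, leaving
\[
\pr(\cE)^3\le\frac{N!}{2^N\Gamma(N/2)^2}\,e^{5/2}e^{-Ng\epsilon^2/4}.
\]
By Stirling's formula the fraction is asymptotic to $N^{3/2}/\sqrt{8\pi}$, so it is at most a constant times $N^{3/2}$ for all $N\ge1$. Taking cube roots gives \eqref{key}.\qed

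\subsection{Proof of Proposition~\ref{prop:cov}}

For $c\ge\gamma$, put
\[
g(c)=\frac1{1+yr_1(c)},\qquad s(c)=c-g(c),\qquad B_c=\{W+\lambda\Sigma^{-1}+s(c)I_p\}^{-1}.
\]
The left side of \eqref{gamma} is strictly increasing, so $s(\gamma)=0$ and $s(c)>0$ for $c>\gamma$. In particular, $B_\gamma=B$.

Fix $c\ge\gamma$, let $D=\lambda\Sigma^{-1}+s(c)I_p$, and let $g_n$ solve $f_D(g_n)=1$. Since $\{g(c)I_p+D\}^{-1}=Q_c$,
\[
f_D(g(c))=g(c)(1+N^{-1}\tr Q_c)\to g(c)\{1+yr_1(c)\}=1.
\]
As $f_D'\ge1$, it follows that $g_n\to g(c)>0$. Hence $\|(g_nI_p+D)^{-1}-Q_c\|\le|1/g_n-1/g(c)|\to0$. Let $w$ be any of the vectors $v$ and $u_j\pm v$. It is independent of $W$, and $w\trans(g_nI_p+D)^{-1}w\le\|w\|^2/g_n=O_p(1)$. Theorem~\ref{thm:key}, applied conditionally on $w$, therefore gives
\begin{equation}\label{first}
w\trans(B_c-Q_c)w\inp0\qquad\text{for each fixed }c\ge\gamma.
\end{equation}
Taking $c=\gamma$ and subtracting the cases $w=u_j+v$ and $w=u_j-v$ proves the first assertion.

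For the second, we use the inequality
\[
\Big|\frac1{x^2}-\frac1h\Big(\frac1x-\frac1{x+h}\Big)\Big|\le\frac h{x^3},\qquad x,h>0.
\]
The eigenvalues of $B^{-1}$ and $Q_\gamma^{-1}$ are at least $\delta=\lambda/K$. So for $c>\gamma$,
\[
\Big\|B^2-\frac{B_\gamma-B_c}{s(c)}\Big\|\le\frac{s(c)}{\delta^3},\qquad\Big\|Q_\gamma^2-\frac{Q_\gamma-Q_c}{c-\gamma}\Big\|\le\frac{c-\gamma}{\delta^3}.
\]
Write $\kappa_c=(c-\gamma)/s(c)$. Combining these bounds with \eqref{first} at $\gamma$ and at $c$ gives
\[
|v\trans(B^2-\kappa Q_\gamma^2)v|\le\Big\{\frac{s(c)+\kappa_c(c-\gamma)}{\delta^3}+\frac{|\kappa_c-\kappa|}{\delta^2}\Big\}\|v\|^2+o_p(1)
\]
for each fixed $c>\gamma$. Since $r_1'=-r_2$, we have $s'(\gamma)=1-y\gamma^2r_2(\gamma)=1/\kappa$, and so $\kappa_c\to\kappa$ as $c\downarrow\gamma$. The expression in braces thus tends to $0$ as $c\downarrow\gamma$. It does not depend on $p$, and $\|v\|^2=O_p(1)$, so the second assertion follows.\qed

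\subsection{Proof of Theorem~\ref{thm:main}}

We have $Q_\gamma=\gamma^{-1}\{I_p+(\lambda/\gamma)\Sigma^{-1}\}^{-1}$ and $\|Q_\gamma\|\le1/\gamma$. By (C2), (C3) and Lemma~\ref{lem:const},
\begin{align*}
\mu\trans Q_\gamma\mu&\to H_1(\lambda)\Delta^2,&p^{-1}\tr Q_\gamma&\to R_1(\lambda),\\
\mu\trans(\kappa Q_\gamma^2)\mu&\to H_2(\lambda)\Delta^2,&p^{-1}\tr(\kappa Q_\gamma^2)&\to R_2(\lambda).
\end{align*}
Proposition~\ref{prop:cov}, followed by Proposition~\ref{prop:mean} with $A=Q_\gamma$ and with $A=\kappa Q_\gamma^2$, gives
\begin{align*}
u_j\trans Bv&\inp H_1(\lambda)\Delta^2+(-1)^j(y_1-y_2)R_1(\lambda),\\
v\trans B^2v&\inp H_2(\lambda)\Delta^2+(y_1+y_2)R_2(\lambda).
\end{align*}
The second limit is positive (Remark~\ref{rem:den}). Substituting in \eqref{rate} and using the continuity of $\Phi$ yields \eqref{main}.\qed

\end{document}
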